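# Capacity of Remote Classification Under Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device sends the $N$ features of a data sample to a server in packets of $m$ features, and each packet is lost independently with probability $\eta\in(0,1)$. The server must decide which of many noisy $K$-dimensional subspaces produced the sample. We ask which subspaces should be selected as classes, and how many can then be discerned. The setting is the Gaussian subspace model with maximum-likelihood classification, fixed $m$, and $N\to\infty$ with $K/N\to\kappa\in(0,1)$. We determine the exponent of the classification capacity exactly in two regimes: at every data SNR $\gamma$ when packets exceed an explicit length, of order $1/\eta$ for fixed $\kappa$, and at every packet length when $\gamma^2\le 8\eta/3$. In both, it is optimal to use classes that are direct sums of subspaces of the individual packets. For every packet length we also find the exponent up to $o(1)$ as $\gamma\to\infty$. A negative $\log\log\gamma$ term appears precisely when $\kappa m<1$, that is, when packets outnumber class dimensions. Selection has no exponential advantage over isotropic random classes on a lossless link, but it has one at every positive loss probability. At high SNR, optimal Grassmannian packings also lose an exponential factor. The main tool is a lower bound on the expected log-determinant of a randomly erased class covariance.

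## I. Introduction

Lan, Du, Popovski and Huang [1] measure a remote classification system by the number of classes it can discern at a target error probability. Their classes are subspaces of the feature space. They compare classes that are selected, using Grassmannian packing, with classes that are drawn at random. They model fast fading by dividing the feature vector into packets that are lost independently. Their analysis of this case rests on an approximation: the surviving features are treated as a smaller instance of the lossless problem.

The approximation leaves out a design question. After some coordinates are deleted, an orthonormal basis of a class is no longer orthonormal, and its singular values depend on how the class lies relative to the packets. *Which classes should be selected when packets can be lost?* Distances between classes cannot decide this, since a common rotation preserves every distance and changes every class's position relative to the packets.

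### A. Classification, Noncoherent Communication, and Frames

Nokleby, Rodrigues and Calderbank [2] bounded the classification capacity of random subspaces in proportional dimensions, with all features received. They used an analogy with noncoherent communication [3], [4]. On a block-fading channel the block structure of the covariance is imposed by nature. Here every subspace is allowed, and block structure emerges as the solution of an optimization. We borrow two techniques from communication theory: upper bounds through an auxiliary output distribution, as developed by Lapidoth and Moser [5], and Slepian's permutation modulation [6].

The rows of a class basis form a tight frame, and packet loss selects a random subframe. For isotropic classes its spectrum follows Wachter's law [7], and related log-determinants occur in the Gaussian erasure channel [8]. Frame theory mostly seeks frames that withstand erasures [9]–[11]. Our problem calls for the opposite, because variation within a class is a nuisance to the classifier. The closest precedent for our determinant bound is the work of Haikin, Zamir and Gavish [9], who showed that all unit-norm tight frames of a given size share their first three subframe moments. We use moments of the same order locally, allowing unequal norms and packets.

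### B. Classification with Missing Features

Balzano, Recht and Nowak [12] test membership in one incoherent subspace from incomplete data, and Tsakiris and Vidal [13] give recovery conditions for subspace clustering with missing entries. These works do not optimize the classes. To our knowledge, the approximation in [1, Sec. V] is the only earlier treatment of classification capacity under packet loss.

### C. Contributions and Organization

Write $p=1-\eta$. In the proportional regime of Section II, we prove the following.

- **Exact capacity with class selection.** For sufficiently long packets, or sufficiently low SNR, the capacity exponent is $p/m$ times an explicit one-packet mutual information (Theorem 1). The converse covers all sets of subspaces. The packet length required has the correct order in $\eta$ (Proposition 1).
- **Effect of the fading speed.** At high SNR the exponent is
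$$\tfrac12p(1-\kappa)\log\gamma-\tfrac12p(1-\kappa m)^+\log\log\gamma+\text{const}+o(1),$$
and we identify the constant (Theorem 2).
- **Random classes.** We compute their exponent and show that selection strictly improves it for every $\eta\in(0,1)$. Its coefficient of $\frac12\log\gamma$ is only $(p-\kappa)^+$ (Theorem 3).
- **Grassmannian packings.** For optimal packings, that coefficient is strictly below $p(1-\kappa)$ (Theorem 4).

*Organization:* Section II sets up the problem. Sections III, IV and V treat selected classes, random classes and packings, and Section VI lists open questions. The proofs are in the Appendix.

## II. Models and Metrics

### A. Classification Model

We use the data model of [1]. A class is an orthogonal projection $P$ of rank $K$ on $\mathbb R^N$. A sample from it is $x\sim\mathcal N(0,I+\gamma P)$, where $\gamma>0$ is the data SNR. The $L$ classes $P_1,\dots,P_L$ are equiprobable and known to the server. As in [1, Assumption 1], any subspace may be selected.

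### B. Communication Model

The $N=mS$ features are sent in $S$ packets of length $m$. Each packet arrives undistorted with probability $p=1-\eta$, independently of the sample and of the other packets. We assume $0<\eta<1$ unless stated otherwise.

The server knows the set $\mathcal A$ of coordinates that arrive. It observes $x_{\mathcal A}\sim\mathcal N(0,I+\gamma P_{\mathcal A})$, where $P_{\mathcal A}$ is the principal submatrix, and applies the *maximum-likelihood* (ML) rule. Its average error probability is $P_{\sf e}$.

### C. Performance Metrics

Fix $\epsilon\in(0,1)$. The capacity $C^{\sf sel}$ is the largest $L$ for which some choice of classes has $P_{\sf e}\le\epsilon$. The capacity $C^{\sf rnd}$ is the largest $L$ for which independent isotropic classes have $\mathbb E P_{\sf e}\le\epsilon$. We let $S\to\infty$ with $m,\gamma,\eta$ fixed and $K/N\to\kappa\in(0,1)$, and study the *capacity exponents*
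$$c^{\sf sel}=\lim\frac{\log C^{\sf sel}}N,\qquad c^{\sf rnd}=\lim\frac{\log C^{\sf rnd}}N .$$
Both limits will be shown to exist and not to depend on $\epsilon$. Limits in $\gamma$ or $m$ are always taken afterwards.

Logarithms are natural, $h$ is differential entropy, and $h_2$ is binary entropy. Put
$$k=\kappa m,\qquad \ell=\log(1+\gamma),\qquad \theta=\frac\gamma{1+\gamma},\qquad c_0=\frac{\log(1+\kappa\gamma)-\kappa\ell}2 .$$
Thus $k=\lim K/S$ is the number of class dimensions per packet. For a symmetric $m\times m$ matrix $0\preceq A\preceq I$, let $f_A$ be the density of $\mathcal N(0,I+\gamma A)$. All mixtures of these densities lie between two fixed Gaussian functions. By dominated convergence, $h$ is therefore continuous under almost-everywhere convergence of such mixtures.

## III. Classification Capacity with Class Selection

### A. Reduction to One Class

For a projection $P$ on $n$ packets with diagonal blocks $A_1,\dots,A_n$, define $q_P=\frac1n\sum_sf_{A_s}$ and
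$$\mathcal D(P)=pn\Big[h(q_P)-\frac m2\log 2\pi e\Big]-\frac12\,\mathbb E\log\det(I+\gamma P_{\mathcal A}).\tag{1}$$

**Lemma 1** (Coding Theorem). *Let $0\le\eta<1$.*

*(i) The exponent $c^{\sf sel}$ exists. It equals the supremum of $\limsup_j\mathcal D(P_j)/(mn_j)$ over sequences of projections $P_j$ on $n_j$ packets with $\operatorname{tr}P_j/n_j\to k$.*

*(ii) Suppose a sequence of class sets has $P_{\sf e}\le\epsilon$, and all but a vanishing fraction of the classes satisfy $\mathcal D(P)\le cN$. Then $\log L\le cN+o(N)$.*

*Proof:* See Appendix A. ∎

In particular $\log C^{\sf sel}=O(N)$, even without loss. The growth of order $NK\log K$ stated in [1, Theorem 1] therefore does not hold in this regime, and we do not use the scaling laws of [1].

### B. The Cost of Packet Loss

The first term of (1) depends only on the diagonal blocks. We bound the second in terms of the same blocks. For $x,a\in[0,1]$, set
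$$\varphi(x)=\int_0^\gamma\frac{u\,du}{(1+u)(1+ux)},\qquad \xi(a)=a(1-a)\,\varphi\big(p(1-a)+\eta a\big).$$
The function $\varphi$ is convex and decreasing. Integration gives
$$x(1-x)\varphi(x)=\log(1+\gamma x)-x\ell,\qquad \varphi(1)=\ell-\theta\ge\theta^2/2 .\tag{2}$$
For fixed $x\in(0,1]$, it follows that $\varphi(x)=\ell/x+O(1)$ as $\gamma\to\infty$.

**Lemma 2** (Log-Determinant Under Erasures). *Every orthogonal projection $P$ with diagonal blocks $A_s$ satisfies*
$$\mathbb E\log\det(I+\gamma P_{\mathcal A})\ \ge\ p\ell\operatorname{tr}P+p\eta\sum_s\operatorname{tr}\xi(A_s).$$

*Proof:* See Appendix B. ∎

Equality holds for block-diagonal $P$, and also for $P=\frac12\left(\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right)$.

For a density $q$ on $\mathbb R^m$, define
$$J_q(A)=-\int f_A\log q-\frac m2\log2\pi e-\frac\ell2\operatorname{tr}A-\frac\eta2\operatorname{tr}\xi(A).$$
Since $h(q_P)\le-\int q_P\log q$, Lemma 2 gives
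$$\mathcal D(P)\le p\sum_sJ_q(A_s).\tag{3}$$
Together with Lemma 1, this reduces the converse to one packet. For any affine function $\Lambda$,
$$J_q(A)\le\Lambda(\operatorname{tr}A)\ \text{ for all }0\preceq A\preceq I\quad\Longrightarrow\quad c^{\sf sel}\le\frac pm\Lambda(k).\tag{4}$$

### C. Exact Classification Capacity

Call a class *split* if its projection is block diagonal. Let $R$ be the random integer in $\{\lfloor k\rfloor,\lceil k\rceil\}$ with mean $k$. Let $\Pi$ be an isotropic projection of rank $R$ on $\mathbb R^m$, and let $y$ have density $f_\Pi$ given $\Pi$. Write $q_k=\mathbb Ef_\Pi$ and
$$I_m(k)=I(\Pi;y)=h(q_k)-\frac m2\log2\pi e-\frac{k\ell}2 .$$
Since $q_k$ is radial, its entropy is a one-dimensional integral.

**Theorem 1** (Optimality of Split Classes). *Suppose that either*

*(a) $\gamma^2\le8\eta/3$, or*

*(b) $100\le k\le m-8$ and $\eta k^2\ge40(m-k)$, with $\gamma>0$ arbitrary.*

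*Then*
$$c^{\sf sel}=\frac{1-\eta}m\,I_m(k),$$
*and split classes attain this exponent. For all parameters, split classes attain at least the right-hand side.*

*Proof:* See Appendix C. ∎

For example, if $\kappa=1/2$ and $\eta=0.1$, the formula is exact at every SNR once $m\ge800$.

**Remark 1** (Zero Filling). The server in [1] replaces lost features by zeros and then applies the lossless classifier. Suppose $k$ is an integer, $K=kS$, and every class is split into blocks of rank $k$. Then $\det(I+\gamma P_{\mathcal A})$ is the same for all classes, and ML maximizes $\|P_i\tilde x\|^2$ for the zero-filled vector $\tilde x$. Under (a) or (b), that receiver therefore attains $c^{\sf sel}$.

### D. High SNR and the Fading Speed

For $1\le k\le m$, define
$$\Omega_\infty(z)=-\log\sum_j\Pr(R=j)\frac{\Gamma(m/2)}{\Gamma(j/2)}z^{-(m-j)/2}.$$
Appendix D shows that, as $\gamma\to\infty$,
$$I_m(k)=\frac{m-k}2\log\frac\gamma e+\mathbb E\,\Omega_\infty(\chi_R^2/2)+o(1).\tag{5}$$
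For integer $k$, this is a real analogue of the expansions for isotropic inputs on block-fading channels [4].

**Theorem 2** (High-SNR Capacity). *Fix $m\ge1$ and $\kappa,\eta\in(0,1)$, and let $\gamma\to\infty$.*

*(a) If $k\ge1$, then $c^{\sf sel}=\frac pmI_m(k)+o(1)$.*

*(b) If $k<1$, then*
$$c^{\sf sel}=\frac pm\big[h_2(k)+kI_m(1)\big]+\frac{p(1-k)}2\log\frac{p\,\gamma}{e\,\eta\log\gamma}+o(1).$$

*Proof:* See Appendix D. ∎

At the highest fading speed, each packet holds one feature, and
$$c^{\sf sel}=p\,h_2(\kappa)+\frac{p(1-\kappa)}2\log\frac{p\,\gamma}{e\,\eta\log\gamma}+o(1).$$

**Remark 2** (Origin of the Double Logarithm). When $k<1$, a split class leaves some packets without signal. The construction for part (b) lets groups of $\nu$ such packets share $m$ class dimensions. Sharing divides their signal power by $\nu$, which costs $\frac p2\log\nu$ per feature. The shared dimensions almost always survive the losses, which costs a further $\eta\ell/(2\nu)$. The sum is smallest at $\nu=\eta\ell/p$.

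## IV. Classification Capacity with Random Classes

### A. Capacity Exponent

Define
$$\Phi(\kappa)=\min_{z>0}\big\{\kappa\log(\eta+pz(1+\gamma))+(1-\kappa)\log(\eta+pz)-p\log z\big\}.\tag{6}$$

**Theorem 3** (Random Classes and the Gain from Selection). *For every $m\ge1$, $\gamma>0$ and $\kappa,\eta\in(0,1)$,*
$$c^{\sf rnd}=\frac p2\log(1+\kappa\gamma)-\frac12\Phi(\kappa)\ <\ c^{\sf sel}.$$
*As $\gamma\to\infty$, $c^{\sf rnd}=\frac12(p-\kappa)^+\log\gamma+O(1)$. If $\eta=0$, then $c^{\sf rnd}=c^{\sf sel}=c_0$.*

*Proof:* See Appendix E. ∎

When $\eta\ge1-\kappa$, the exponent of random classes thus stays bounded as the SNR grows, while that of selected classes diverges.

### B. Comparison with Split Classes

**Proposition 1** (Role of the Packet Length). *Fix $\kappa$ and $\gamma$.*

*(i) For each $\eta\in(0,1)$, $c^{\sf sel}\to(1-\eta)c_0$ as $m\to\infty$.*

*(ii) There is $a=a(\kappa,\gamma)>0$ such that $\frac pmI_m(k)<c^{\sf rnd}$ whenever $\eta m<a$.*

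*Proof:* See Appendix F. ∎

Part (i) justifies the multiplicative factor $1-\eta$ proposed in [1] in the case of selected classes and long packets. Part (ii) shows that the formula of Theorem 1 cannot hold unless $m$ is at least of order $1/\eta$.

## V. Extension to Grassmannian Packings

An *optimal packing* of $L$ classes maximizes $d_{\min}^2=\min_{i\ne j}(K-\operatorname{tr}P_iP_j)$ [14]. This is the selection rule of [1].

**Theorem 4** (Loss from Packing). *Consider a sequence of class sets with $P_{\sf e}\le\epsilon$. Suppose they are optimal packings or, more generally, satisfy $d_{\min}^2\ge K(1-\kappa)-o(N)$. Then*
$$\limsup\frac{\log L}N\le p\Big[c_0-\frac\eta2\xi(\kappa)\Big].$$
*As $\gamma\to\infty$, the right-hand side equals*
$$\frac12\cdot\frac{p^2(1-\kappa)^2}{p(1-\kappa)+\eta\kappa}\log\gamma+O(1).$$

*Proof:* See Appendix G. ∎

The bound is strictly below $c^{\sf sel}$ for every $m$ at sufficiently high SNR, by Theorem 2. It is also strictly below $c^{\sf sel}$ at every SNR for sufficiently large $m$, by Proposition 1. For $\kappa=\eta=1/2$, the coefficient of $\frac12\log\gamma$ is $1/4$ for the best classes, at most $1/8$ for optimal packings, and $0$ for random classes.

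## VI. Concluding Remarks

Under packet loss, the position of a class relative to the packets affects the exponential growth rate of the classification capacity. We have found that rate exactly under the conditions of Theorem 1, and up to $o(1)$ at high SNR for every packet length.

At finite SNR outside those conditions, the exponent is characterized only by the variational formula of Lemma 1. We have not determined the best exponent attainable by packings, or that of the zero-filling receiver for short packets.

## Appendix

### A. Proof of Lemma 1

Treat a lost packet as a special symbol. Let $W_P$ be the law of the received string, and let $\overline W_P$ be the average of its $n$ one-packet marginals. Then $\mathcal D(P)=D(W_P\|\overline W_P^{\otimes n})$. For any one-packet law $V$,
$$D(W_P\|V^{\otimes n})=\mathcal D(P)+nD(\overline W_P\|V).\tag{7}$$

*1) Achievability.* Fix $P$ on $n$ packets with $|\operatorname{tr}P/n-k|\le\delta$. Quantize each packet to a finite alphabet, and denote the quantized laws by $W'$ and $\overline W'$. With a sufficiently fine quantizer,
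$$D'=D(W'\|\overline W'^{\otimes n})=nH(\overline W')-H(W')$$
is as close to $\mathcal D(P)$ as we wish.

Place $T=\lfloor(1-\sqrt\delta)S/n\rfloor$ copies of $P$ along the diagonal. Generate each class by an independent uniform permutation of these $Tn$ packets. On the remaining packets, give all classes the same split projection of rank $K-T\operatorname{tr}P$. This rank is feasible for small $\delta$ and large $S$, because $0<k<m$.

To test a class, undo its permutation and cut the quantized string into $T$ words of length $n$. Accept if their empirical law is within $\zeta$ of $W'$. The true class is accepted with probability tending to one.

On that event, the single-letter type of the received string is close to $\overline W'$. Its type class therefore has at least $\exp\{T(nH(\overline W')-\zeta')\}$ members, where $\zeta'\to0$ as $\zeta\to0$. The rearrangement made for a wrong class is uniform on this type class. At most $\exp\{T(H(W')+\zeta')\}$ strings pass the test. By the union bound, $L=\lfloor\exp\{T(D'-3\zeta')\}\rfloor$ classes have vanishing average error.

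The ML rule does at least as well. Any repeated classes form a vanishing fraction and can be removed. Hence
$$\liminf\frac{\log C^{\sf sel}}N\ge(1-\sqrt\delta)\frac{\mathcal D(P)}{mn}.$$
If $P$ is split, so are all the classes constructed.

*2) Converse.* For every output law $V$ and real $u$, splitting each decision region at the threshold $u$ gives the standard bound [15]
$$1-P_{\sf e}\le\frac1L\sum_iW_{P_i}\Big\{\log\frac{dW_{P_i}}{dV}>u\Big\}+\frac{e^u}L.\tag{8}$$

Choose a finite set of matrices such that every $0\preceq A\preceq I$ can be rounded to a member $A'$ with $D(f_A\|f_{A'})\le\zeta$. For a class $P$, put $q'_P=\frac1S\sum_sf_{A'_s}$, and let $V_P$ be the corresponding one-packet law with erasures. Only polynomially many laws $V_P$ can occur. Let $V$ be the uniform mixture of their $S$-fold powers. Then $\log(dW_P/dV)\le\imath_P+O(\log S)$, where
$$\imath_P=-\frac12\log\det\big(2\pi(I+\gamma P_{\mathcal A})\big)-\frac12x_{\mathcal A}^T(I+\gamma P_{\mathcal A})^{-1}x_{\mathcal A}-\sum_{s\text{ received}}\log q'_P(x_s).$$
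By (7) and convexity of relative entropy, $\mathbb E\imath_P\le\mathcal D(P)+\zeta S$.

Each of the three terms has variance $O(S)$, uniformly in $P$:

- The first changes by a bounded amount when one packet changes status, so the Efron–Stein inequality applies.
- Given $\mathcal A$, the second is $-\frac12\chi^2_{|\mathcal A|}$.
- For the third, $\|\nabla\log q'_P(y)\|\le\|y\|$. The Gaussian Poincaré inequality bounds its variance given $\mathcal A$ by $(1+\gamma)^2N$. Its conditional mean is a sum of $S$ independent bounded variables.

Chebyshev's inequality and (8), with $u=cN+2\zeta S$, now prove (ii) on letting $\zeta\to0$. Taking any $c$ above the supremum in (i) completes the proof. ∎

### B. Proof of Lemma 2

Rotate within each packet so that every $A_s$ is diagonal. Write $a_i=P_{ii}$ and
$$\sigma_i=a_i(1-a_i)=\sum_{j\ne i}P_{ij}^2 .$$
On the indices with $\sigma_i>0$, define $Q_{ij}=P_{ij}^2/\sigma_i$ for $j\ne i$, and $Q_{ii}=0$. This is a stochastic matrix with invariant weights $\sigma_i$.

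Order the coordinates as received and then lost, and write $P=\left(\begin{smallmatrix}X&M\\M^T&Y\end{smallmatrix}\right)$. The identity $P^2=P$ gives
$$MM^T=X(I-X),\qquad M^TM=Y(I-Y),\qquad XM=M(I-Y).$$
Put $\psi(x)=x(1-x)\varphi(x)$. These identities imply
$$\operatorname{tr}\psi(X)=\operatorname{tr}M^T\varphi(X)M=\operatorname{tr}\psi(I-Y).\tag{9}$$
By (2), $\log\det(I+\gamma X)=\ell\operatorname{tr}X+\operatorname{tr}\psi(X)$. It therefore suffices to prove
$$\mathbb E\operatorname{tr}\psi(X)\ge p\eta\sum_i\sigma_i\varphi(\bar a_i),\qquad \bar a_i=p(1-a_i)+\eta a_i .\tag{10}$$
By (9), statement (10) is unchanged when $(P,p,\eta)$ is replaced by $(I-P,\eta,p)$. Both sides are continuous in $p$, so we may assume $p>\eta$.

Condition on the loss of coordinate $i$, and let $b_i$ be the corresponding column of $M$. Off-diagonal entries within a packet vanish. Hence $\mathbb E\|b_i\|^2=p\sigma_i$ and
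$$\mathbb E\,b_i^TXb_i=p^2\sum_{j,l\ne i}P_{ij}P_{jl}P_{li}+p\eta\sum_{j\ne i}P_{ij}^2a_j .$$
The double sum equals $\|P(Pe_i-a_ie_i)\|^2=a_i(1-a_i)^2$. Thus the expected spectral measure of $X$ at the vector $b_i$ has mass $p\sigma_i$ and barycenter
$$z_i=p(1-a_i)+\eta(Qa)_i .$$
Jensen's inequality and (9) give
$$\mathbb E\operatorname{tr}\psi(X)\ge p\eta\sum_i\sigma_i\varphi(z_i).$$

It remains to remove $Q$. Direct substitution shows that
$$p\,\bar a=(p-\eta)z+\eta\,Q\bar a .$$
By convexity of $\varphi$ and invariance of the weights,
$$p\sum_i\sigma_i\varphi(\bar a_i)\le(p-\eta)\sum_i\sigma_i\varphi(z_i)+\eta\sum_i\sigma_i\varphi(\bar a_i).$$
Subtracting the last term and dividing by $p-\eta$ gives $\sum_i\sigma_i\varphi(\bar a_i)\le\sum_i\sigma_i\varphi(z_i)$. This proves (10). ∎

### C. Proof of Theorem 1

*1) Achievability.* Let $P$ be the direct sum of $n$ independent copies of $\Pi$. The expected log-determinant in (1) is $p\ell\operatorname{tr}P$. By the law of large numbers, almost surely $\operatorname{tr}P/n\to k$ and $h(q_P)\to h(q_k)$. So $\mathcal D(P)/n\to pI_m(k)$, and the construction in Appendix A applies.

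*2) Reduction to the cube.* For a fixed unit vector $e$, let $B=\|(I-\Pi)e\|^2$. Given $R=j$, it has the $\mathrm{Beta}(\frac{m-j}2,\frac j2)$ law, which is a point mass for $j=0$ or $j=m$. Define
$$\Omega(u)=-\log\mathbb E\big[(1+\gamma)^{-R/2}e^{-uB}\big].$$
Then $\omega=\Omega'$ and $-\Omega''$ are the mean and variance of $B$ under the tilted law. In particular $\Omega$ is nondecreasing and concave. Also,
$$-\log q_k(y)=\frac m2\log2\pi+\frac{\|y\|^2}{2(1+\gamma)}+\Omega\Big(\frac{\theta\|y\|^2}2\Big).$$

Let $A$ have eigenvalues $a\in[0,1]^m$ and trace $t$. With independent standard normal variables $Z_i$, put
$$\lambda_i=\frac{\theta(1+\gamma a_i)}2\le\frac\gamma2,\qquad U=\sum_i\lambda_iZ_i^2,\qquad G(a)=\mathbb E\,\Omega(U).$$
Then
$$J_{q_k}(A)=-\frac\theta2(m-t)-\frac{\ell t}2+G(a)-\frac\eta2\sum_i\xi(a_i).\tag{11}$$
With $\tau=\theta\gamma/2$, the derivatives of $G$ are
$$\partial_iG=\tau\,\mathbb E[Z_i^2\omega(U)],\qquad \partial_i^2G=\tau^2\,\mathbb E[Z_i^4\Omega''(U)].$$

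Let $g_j$ be the value of $G$ at a vertex of the cube with $j$ ones. Writing $U_j=\frac\theta2\|Z\|^2+\tau\sum_{i\le j}Z_i^2$, we have
$$g_{j+1}-g_j=\mathbb E\big[\Omega(U_j+\tau Z_m^2)-\Omega(U_j)\big].$$
This is nonincreasing in $j$, because $\Omega$ is concave. Set $r=\lfloor k\rfloor$ and $\mu=g_{r+1}-g_r$. It follows that
$$g_j\le g_r+\mu(j-r)\quad\text{for all }j,\tag{12}$$
with equality at both possible values of $R$.

We will find $\alpha\in[0,\eta\theta^2/4]$ such that
$$F(a)=G(a)-\mu\sum_ia_i-\alpha\sum_ia_i(1-a_i)$$
attains its maximum at a vertex. By (2), $\frac\eta2\xi(x)\ge\alpha x(1-x)$. Then (11) and (12) give
$$J_{q_k}(A)\le\Lambda(t):=-\frac\theta2(m-t)-\frac{\ell t}2+g_r+\mu(t-r).\tag{13}$$
Since $\Lambda(k)=\mathbb EJ_{q_k}(\Pi)=I_m(k)$, the theorem will follow from (4).

*3) Condition (a).* Take $\alpha=\eta\theta^2/4$. Since $B\in[0,1]$, its variance is at most $1/4$. Hence
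$$-\partial_i^2G\le\frac{3\tau^2}4=\frac{3\theta^2\gamma^2}{16}\le2\alpha .$$
So $F$ is convex in each coordinate and attains its maximum at a vertex.

*4) Estimates for condition (b).* Put $d=m-r$, so that $r\ge100$ and $d\ge8$. We claim that, for $u\ge0$,
$$\frac{d-1}{2u+m}\le\omega(u)\le\frac d{\max\{2u,m\}},\qquad -\Omega''(u)\le\frac{2\,\omega(u)^2}{d-1}.\tag{14}$$
Under the tilted law conditioned on $R=j$, two integrations by parts give
$$\frac{m-j}2=\frac m2\,\mathbb EB+u\,\mathbb E[B(1-B)]=u\,\mathbb EB+\Big(\frac j2-1\Big)\mathbb E\frac B{1-B}.$$
Since $m-j\in\{d-1,d\}$, these identities imply the bounds on $\omega$.

The tilted density of $B$ has the form
$$w^{(d-1)/2-1}\cdot(1-w)^{r/2-1}\big(c_1\sqrt w+c_2\sqrt{1-w}\big)e^{-uw},\qquad c_1,c_2\ge0 .$$
The product following the first power of $w$ is log-concave. A positive random variable whose density is $w^{b-1}$ times a log-concave function, with $b\ge1$, has variance at most its squared mean divided by $b$ [16, Sec. 3]. This completes (14).

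Next let $X$ be a linear combination of independent $\chi_1^2$ variables with coefficients in $[0,\gamma/2]$. Concavity of the logarithm gives $\mathbb Ee^{-sX}\le(1+s\gamma)^{-\mathbb EX/\gamma}$ for $s\ge0$. Integrating against $ds$ and $s\,ds$ yields
$$\mathbb EX^{-j}\le(\mathbb EX-j\gamma)^{-j},\qquad j=1,2,\quad \mathbb EX>j\gamma .\tag{15}$$
We apply this after size biasing. With independent chi-square variables,
$$\mathbb E[Z_i^2f(U)]=\mathbb Ef(U+\lambda_i\chi_2^2),\qquad \mathbb E[Z_i^4f(U)]=3\,\mathbb Ef(U+\lambda_i\chi_4^2).\tag{16}$$

Let $T=\max\{(r-2)\gamma,m\}$. The number $\mu$ is the integral of $\partial_{r+1}G$ along an edge of the cube on which $\mathbb EU\ge r\gamma/2$. Equations (14)–(16) therefore give
$$\mu\le\tau d/T .\tag{17}$$

*5) Condition (b).* Take $\alpha=31d\tau^2/T^2$. We have $r-2\ge0.97k$ and $d\le\frac98(m-k)$. Condition (b) then implies $31d\le\eta(r-2)^2$, so $\alpha\le\eta\theta^2/4$. Also $T\ge98\gamma\ge196\tau$, so $\alpha\le\tau d/(6T)$.

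Suppose a maximizer of $F$ has a coordinate $a_i\in(0,1)$. At that point,
$$\partial_iG\le\mu+\alpha\le\frac{7\tau d}{6T},\qquad -\partial_i^2G\ge2\alpha .\tag{18}$$
Put $\bar U=\mathbb E[Z_i^2U]$. By (14) and Jensen's inequality, $\partial_iG\ge\tau(d-1)/(2\bar U+m)$. The first part of (18) and $d\ge8$ then give
$$2\bar U+m\ge3T/4 .$$

We deduce that $\mathbb E[Z_i^4\omega(U)^2]\le27d^2/T^2$. If $m\ge T/3$, this follows from $\omega\le d/m$. Otherwise $2\bar U-4\gamma\ge5T/12-4T/98\ge T/3$, and (14)–(16) bound the expectation by $3d^2/(2\bar U-4\gamma)^2$.

In both cases, (14) gives
$$-\partial_i^2G\le\frac{54\,d^2\tau^2}{(d-1)T^2}\le\frac{432}7\cdot\frac{d\tau^2}{T^2}<\frac{62\,d\tau^2}{T^2}=2\alpha .$$
This contradicts (18). Every maximizer is therefore a vertex. ∎

### D. Proof of Theorem 2

We keep the notation of Appendix C.

*1) High-SNR limit of $G$.* Suppose $k\ge1$. For $j\ge1$, as $u\to\infty$,
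$$\mathbb E[e^{-uB}\mid R=j]\sim\frac{\Gamma(m/2)}{\Gamma(j/2)}u^{-(m-j)/2}.$$
The left side is also within constant factors of $(1+u)^{-(m-j)/2}$ for all $u\ge0$. Thus $\Omega(\gamma z)-m\ell/2$ converges to $\Omega_\infty(z)$ locally uniformly on $(0,\infty)$. Its absolute value is at most a constant times $1+|\log z|$.

Moreover, $\frac12\sum_ia_iZ_i^2\le U/\gamma\le\frac12\|Z\|^2$. By dominated convergence, whenever $\gamma\to\infty$ and $a\to a^*\ne0$,
$$G(a)-\frac{m\ell}2\ \longrightarrow\ G_\infty(a^*):=\mathbb E\,\Omega_\infty\Big(\frac12\sum_ia_i^*Z_i^2\Big).\tag{19}$$
Applying this at the vertices and using (11) proves (5).

*2) Part (a).* Achievability is in Theorem 1. For the converse it suffices to prove (13) up to a uniform $o(1)$. That is, we need
$$G(a)-g_r-\mu(t-r)-\frac\eta2\sum_i\xi(a_i)\le o(1).$$
By (19), both $g_r-m\ell/2$ and $\mu$ converge. By compactness, it is enough to consider sequences with $a\to a^*$.

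- If $a^*$ is not a vertex, the last term tends to $-\infty$ and the rest stays bounded.
- If $a^*$ is a nonzero vertex, the claim follows from (12) and (19).
- If $a^*=0$, then eventually $G(a)\le G(\delta,\dots,\delta)$ for each $\delta>0$. Since $r<m$, we have $G_\infty(\delta,\dots,\delta)\to-\infty$ as $\delta\to0$, which gives the claim.

*3) Converse for part (b).* Fix $0<\delta<\eta$, and define $v$ by
$$\gamma/v=\eta(1-\delta)\varphi(p+\delta),\qquad\text{so that}\quad v\sim\frac{(p+\delta)\gamma}{(1-\delta)\eta\ell}.$$
Take $q=(1-k)\,\mathcal N(0,vI)+k\,q_1$, and put
$$j_0=-\log(1-k)+\frac m2\log\frac ve,\qquad j_1=-\log k+I_m(1).$$
By (5), the number $\rho=j_1-j_0+\ell/2$ equals $\frac m2\log\ell+O(1)$. We claim that, uniformly in $A$,
$$J_q(A)\le(1-t)j_0+tj_1+o(1)=j_0+\rho t-\frac{\ell t}2+o(1).\tag{20}$$

If $t\le\delta$, then $\frac\eta2\sum_i\xi(a_i)\ge\gamma t/(2v)$. Bounding $q$ below by its Gaussian component gives
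$$J_q(A)\le j_0-\frac{\ell t}2+\frac m{2v},$$
which implies (20).

If $t\ge\delta$, use $q\ge kq_1$. Let $G$ and $g_1$ refer to $q_1$. By (11), $J_q(A)-(1-t)j_0-tj_1$ is at most
$$G(a)-g_1+\Big(\rho-\frac\theta2\Big)(1-t)-\frac\eta2\sum_i\xi(a_i).$$
Let $a\to a^*\ne0$. By (19), $G(a)-g_1$ stays bounded.

- If $a^*$ is not a vertex, the last term is of order $-\ell$ and dominates.
- If $a^*$ is a vertex with at least two ones, the middle term tends to $-\infty$.
- If $a^*=(1,0,\dots,0)$, up to order, then $G(a)-g_1\to0$. Eventually $1-t\le2a_1(1-a_1)$. Since $\varphi(1)/\rho\to\infty$, the last two terms eventually have a nonpositive sum.

This proves (20). By (4), $c^{\sf sel}\le\frac pm[(1-k)j_0+kj_1]+o(1)$. Letting $\delta\to0$ gives the stated upper bound.

*4) Achievability for part (b).* Let $\nu=\lceil\eta\ell/p\rceil$, and define $w$ by $k-w=(1-w)m/\nu$. For large $\gamma$ we have $0<w<k$.

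Give a fraction $w$ of the packets one independent isotropic line each. Divide the other packets into groups of $\nu$. Give each group the projection $\nu^{-1}\mathbf 1\mathbf 1^T\otimes I_m$, which has rank $m$ and diagonal blocks $I/\nu$.

As the number of packets grows, the rank per packet tends to $k$, and $q_P$ tends to $\bar q=wq_1+(1-w)f_{I/\nu}$. The limiting expected log-determinant per packet is at most $pw\ell+(k-w)\ell$.

As $\gamma\to\infty$, the statistic $\|y\|^2/\gamma$ tends in law to $\chi_1^2$ under $q_1$, and to zero under $f_{I/\nu}$. The two components can thus be distinguished with vanishing error. By Fano's inequality,
$$h(\bar q)=wh(q_1)+(1-w)h(f_{I/\nu})+h_2(k)+o(1).$$
Lemma 1 now gives
$$m\,c^{\sf sel}\ge p\,h_2(k)+pwI_m(1)+\frac{pm(1-w)}2\log\frac\gamma\nu-\frac{(k-w)\ell}2+o(1).$$
We have $k-w=O(1/\ell)$ and $\frac m2\log\frac\gamma\nu-I_m(1)=\frac\ell2+O(\log\ell)$. So the right side equals
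$$p\,h_2(k)+pkI_m(1)+\frac{pm(1-k)}2\log\frac\gamma\nu-\frac{\eta(k-w)\ell}2+o(1).$$
Finally, $\eta(k-w)\ell\to pm(1-k)$, so this matches the converse. ∎

### E. Proof of Theorem 3

We use concentration on the rotation group [17, Ch. 5]. If a function on $SO(N)$ is $b$-Lipschitz in the Frobenius norm, then under Haar measure it is sub-Gaussian about its mean, with variance parameter $O(b^2/N)$.

*1) The determinant.* Fix $\mathcal A$ with $n=|\mathcal A|$ and $n/N\to p$. Let $P$ be isotropic, and put $Y=\log\det(I+\gamma P_{\mathcal A})$. As a function of the underlying rotation, $Y$ is $2\gamma\sqrt N$-Lipschitz. Hence $Y$ has bounded variance, and $\mathbb EY=\log\mathbb Ee^Y+O(1)$.

Let $\mathcal B$ be a uniform $K$-subset of the coordinates. The Cauchy–Binet formula and permutation invariance give
$$\mathbb Ee^Y=\mathbb E(1+\gamma)^{|\mathcal A\cap\mathcal B|}=\binom Nn^{-1}[z^n]\,\big(1+(1+\gamma)z\big)^K(1+z)^{N-K}.\tag{21}$$
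The coefficient is within a factor $N+1$ of the minimum over $z>0$ of the polynomial divided by $z^n$. Indeed, at the minimizer, $n$ is the mean, and hence a mode, of the associated sum of independent Bernoulli variables. Replacing $z$ by $pz/\eta$ shows that $Y/N\to\Phi(\kappa)$ in mean.

The overlap in (21) is at most $\min\{K,n\}$, with equality with probability at least $2^{-N}$. Therefore $\Phi(\kappa)=\min\{\kappa,p\}\ell+O(1)$.

*2) The exponent.* Averaged over $P$, the vector $y=x_{\mathcal A}$ has the radial density
$$\bar f(y)=\frac{\Gamma(n/2)}{\pi^{n/2}}\|y\|^{2-n}\varrho(\|y\|^2),\tag{22}$$
where $\varrho$ is the density of $\|y\|^2$. For $n\ge2$ we have $\varrho\le1/2$, because $\varrho$ is a mixture of noncentral chi-square densities.

The full vector $x$ is spherically symmetric and $\|x\|^2/N\to1+\kappa\gamma$. Hence $\|y\|^2/n\to1+\kappa\gamma$ in probability. Since $\|y\|^2$ then lies in an interval of length $O(N)$, we also have $\varrho(\|y\|^2)\ge N^{-2}$ with probability tending to one. Stirling's formula gives
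$$-\frac1N\log\bar f(y)\to\frac p2\log\big(2\pi e(1+\kappa\gamma)\big).$$
The conditional density satisfies $-\frac1N\log f(y\mid P)\to\frac p2\log2\pi e+\frac12\Phi(\kappa)$.

The information density $\imath=\log(f(y\mid P)/\bar f(y))$, divided by $N$, thus converges in probability to the stated exponent. Achievability follows from Shannon's random-coding bound
$$\mathbb EP_{\sf e}\le\Pr(\imath\le\log L+u)+e^{-u}.$$
The converse follows by averaging (8) over the classes, with $V$ the averaged output law.

When $\eta=0$, the same argument with $Y=K\ell$ gives $c^{\sf rnd}=c_0$. The Gaussian upper bound on $h(q_P)$ in (1) gives $c^{\sf sel}\le c_0$.

*3) Strict gain from selection.* Set $P$ equal to zero on a fraction $\alpha$ of the packets. On the others, let it be isotropic with relative rank $\kappa'=\kappa/(1-\alpha)$. The diagonal blocks of the isotropic part converge to $\kappa'I$ in mean square. Thus $q_P$ converges to $q^{(\alpha)}=\alpha f_0+(1-\alpha)f_{\kappa'I}$, which has the same covariance as $f_{\kappa I}$. Lemma 1 and step 1 give
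$$c^{\sf sel}\ge\frac p2\log(1+\kappa\gamma)-\frac pmD(q^{(\alpha)}\|f_{\kappa I})-\frac{1-\alpha}2\Phi(\kappa').$$
The function $q^{(\alpha)}/f_{\kappa I}-1$ has norm $O(\alpha)$ in $L^2(f_{\kappa I})$. The divergence is therefore $O(\alpha^2)$.

Let $z$ attain the minimum in (6). Using the same $z$ for $\kappa'$ gives
$$(1-\alpha)\Phi(\kappa')\le\Phi(\kappa)-\alpha\big[\log(\eta+pz)-p\log z\big].$$
By the arithmetic–geometric mean inequality, the bracket is positive unless $z=1$. The objective in (6) has derivative $\kappa p\eta\gamma/(1+p\gamma)>0$ at $z=1$, so $z\ne1$. A sufficiently small $\alpha$ gives $c^{\sf sel}>c^{\sf rnd}$. ∎

### F. Proof of Proposition 1

Put $\Delta_m=D(q_k\|f_{\kappa I})$. The two densities have the same covariance, so $I_m(k)=mc_0-\Delta_m$. Under $q_k$, the variable $\|y\|^2$ is distributed as $(1+\gamma)\chi_R^2+\chi_{m-R}^2$.

For (i), apply (22) in dimension $m$. We have $\varrho\le1/2$ and $\mathbb E\log(\|y\|^2/m)\to\log(1+\kappa\gamma)$. Hence
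$$h(q_k)\ge\frac m2\log\big(2\pi e(1+\kappa\gamma)\big)-o(m),$$
so $\Delta_m=o(m)$. Condition (b) of Theorem 1 holds for large $m$, and (i) follows.

For (ii), consider the statistic $(\|y\|^2-m(1+\kappa\gamma))/\sqrt{2m}$. Under $f_{\kappa I}$ it has variance $(1+\kappa\gamma)^2$. Under $q_k$ its variance is at least $\kappa(1+\gamma)^2+1-\kappa$, which is strictly larger. So every $\Delta_m$ is positive.

As $m\to\infty$, the two laws of the statistic converge to centered normal laws with these two variances. Data processing and lower semicontinuity of relative entropy give $\Delta:=\inf_m\Delta_m>0$.

Taking $z=1$ in (6) gives $\Phi(\kappa)\le\kappa\ell$, and so $c^{\sf rnd}\ge pc_0-\eta\kappa\ell/2$. This exceeds $pc_0-p\Delta/m$ whenever $\eta m<\min\{1/2,\Delta/(\kappa\ell)\}$. ∎

### G. Proof of Theorem 4

Write $\tilde P_i=P_i-\frac KNI$ and use the trace inner product. Then $\|\tilde P_i\|^2\le N$ and
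$$K-\operatorname{tr}P_iP_j=K(1-K/N)-\langle\tilde P_i,\tilde P_j\rangle .$$

*1) Optimal packings satisfy the distance condition.* Lemma 1 gives $\log L=O(N)$. For independent isotropic classes, $\langle\tilde P_i,\tilde P_j\rangle$ has mean zero. By the concentration inequality in Appendix E, it is sub-Gaussian with bounded variance parameter. A union bound yields $L$ classes whose pairwise inner products are all at most $O(\sqrt N)$. An optimal packing does at least as well.

*2) Almost all classes have nearly scalar diagonal blocks.* By the distance condition, $\langle\tilde P_i,\tilde P_j\rangle\le\zeta N$ for $i\ne j$, where $1/N\le\zeta\to0$. Let $E$ be a symmetric matrix of unit norm. Suppose that $M$ classes satisfy $\langle\tilde P_i,E\rangle\ge\sqrt{2\zeta N}$. Summing over these classes gives
$$2\zeta NM^2\le\Big\|\sum\tilde P_i\Big\|^2\le MN+\zeta NM^2 .$$
Hence $M\le1/\zeta\le N$.

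Now choose $E$ uniformly from the unit sphere of block-diagonal symmetric matrices, a space of dimension $N(m+1)/2$. Fix $\delta>0$. Suppose the block-diagonal part of $\tilde P_i$ has squared norm at least $\delta N$. Then class $i$ is counted whenever the coordinate of $E$ along that part exceeds $\sqrt{2\zeta/\delta}$. This threshold tends to zero, so the event has probability $e^{-o(N)}$. Taking expectations in $M\le N$ shows that there are at most $e^{o(N)}$ such classes.

*3) Conclusion.* Take $q=f_{\kappa I}$ in (3). The function $J_q$ is Lipschitz, and $J_q(\kappa I)=m[c_0-\frac\eta2\xi(\kappa)]$. Thus all but $e^{o(N)}$ classes satisfy
$$\frac{\mathcal D(P)}N\le p\Big[c_0-\frac\eta2\xi(\kappa)\Big]+O(\sqrt\delta)+o(1).$$
Along any subsequence on which $\frac1N\log L$ has a positive limit, the exceptional classes form a vanishing fraction. Lemma 1(ii) applies, and we let $\delta\to0$.

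A limit of zero also obeys the bound, because the bound is nonnegative. Indeed, $2c_0=\kappa(1-\kappa)\varphi(\kappa)$ and
$$\eta\varphi\big(p(1-\kappa)+\eta\kappa\big)\le\eta\varphi(\eta\kappa)\le\varphi(\kappa).$$
The high-SNR expression follows from $\varphi(x)=\ell/x+O(1)$. ∎
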